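\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\N}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator*{\argmin}{argmin}

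\title{Unsupervised parameter selection\\ with a single non-injective random operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the forward operator has a kernel, projected risk estimates miss part of the reconstruction error. We study parameter selection for the full error, without clean data, for one operator $A\in\R^{m\times d}$ that is drawn once and used for all signals. Its singular vectors are uniformly random, and its singular values are arbitrary subject to $\N{A}_2\le1$ and $\N{A}_F^2\ge\tau d$. Signals and noise are independent of $A$ and follow no model. The penalties are $\mu$-strongly convex and minimized at the origin; unless they are piecewise quadratic, like the elastic net, a null set of noise vectors is excluded.

We give an explicit rule that selects one of $M$ values of a parameter shared by all signals, and one of $T$ values of a parameter for each signal. It needs the noise levels only if $AA^\top$ is close to a multiple of the identity. Relative to the energy of signals and noise, and up to a factor depending on $\mu$ and $\tau$, its expected excess error over the supervised choice is at most
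$\sqrt{\log(2T)/d}+\sqrt{\log M/(dh)}$,
where $h$ is the stable rank of the signals and noise. If $T\ge2$, $h\le d/2$ and the kernel has dimension proportional to $d$, this rate, capped at one, is optimal in the worst case, however many samples are given. The proof rests on a sub-Gaussian bound for divergences of vector fields on the orthogonal group.
\end{abstract}

\tableofcontents

\section{Introduction}

In a linear inverse problem one observes $y=Ax+w$, where $A\in\R^{m\times d}$ is known and $w$ is noise, and wishes to find $x$. Variational regularization returns
\begin{equation}\label{eq:var}
z=\argmin_{z'\in\R^d}\ \N{Az'-y}^2+J(z').
\end{equation}
The penalty $J$ depends on parameters. The elastic net $J(z)=\lambda(\N{z}_1+\alpha\N{z}^2)$ has two, and a penalty with learned weights or filters may have thousands. Ideally they minimize the true loss $\N{z-x}^2$. With clean training signals this is a problem of empirical risk minimization \cite{CDMRV}. We are concerned with the case in which only corrupted observations are available, all taken with the same operator.

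De Vito, Kereta and Naumova \cite{DKN}, building on \cite{DFN}, posed this problem for the elastic net. They assume that the signals lie in a low-dimensional subspace, build a proxy for $x$ by principal component analysis, and bound the parameter error for $A=\Id$ and Bernoulli noise. For non-injective $A$ their proxy misses the component of $x$ in $\ker A$. They therefore minimize a projected loss, and report good results, without a guarantee, for a random matrix of rank $40$ acting on $\R^{100}$.

The obstruction is simple. If $P$ is the orthogonal projection onto $(\ker A)^\perp$, then $x$ and $(2P-\Id)x$ produce the same data but may call for different parameters. The second signal, however, depends on $A$. When the operator is random and the signals are unrelated to it, two questions remain. Can parameters be selected for the true loss? If so, how many parameters can one operator support?

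\paragraph{Existing parameter selection methods.}
Stein's unbiased risk estimate (SURE) \cite{Stein} and its extensions to inverse problems \cite{Eldar,GEE} control only $P(z-x)$. Held-out measurements \cite{Ward} assess a solution computed from fewer data. For Gaussian matrices, the full error of the Lasso was estimated in \cite{BEM}, and uniformly in $\lambda$ in \cite{MM}. Bellec \cite{B1,B2} used Gaussian integration by parts in $A$ to estimate the error, and the correlation of $z$ with $x$, for general convex penalties. His results bound low moments at the scale $m^{-1/2}$; see \cite{TRB} for several signals. For rotationally invariant matrices there is an asymptotic theory based on vector approximate message passing \cite{RSF,FPRSS}, from which Li and Sur \cite{LS} derive a debiased solution and an estimate of its variance for separable penalties. These works are the closest to ours.

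\paragraph{Learning with one incomplete operator.}
An unrestricted reconstruction map, or a dictionary, cannot be learned from the measurements of one non-injective operator \cite{GE,TCD,TD}. The usual remedies are several operators or a known invariance of the signals. Yet networks have been trained successfully with one compressed sensing matrix \cite{MMHB,ZSC}. We know of no earlier result that locates the boundary between these two situations.

\medskip
We answer both questions for operators with uniformly random singular vectors and for strongly convex penalties. The precise assumptions are \ref{A1}--\ref{A4} below, and constants depend on the numbers $\mu,\tau$ that appear there. Errors are measured relative to the total energy of signals and noise, and $h$ denotes their stable rank.
\begin{enumerate}
\item \emph{An empirical loss that includes the kernel.} We extend SURE to an explicit estimate of the true loss, up to a term that does not depend on the penalty. Summed over a training set, its error exceeds a multiple of $\sqrt{1/d+q/(dh)}$ with probability at most $e^{-q}$ (Theorem~\ref{thm:loss}). The bound is informative up to $q\approx dh$, although all signals share the same operator.
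\item \emph{Parameter selection.} Let a shared parameter take $M$ values and an individual parameter take $T$ values. The expected excess error over the supervised choice is at most of order
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \sqrt{\frac{\log(2T)}{d}}+\sqrt{\frac{\log M}{dh}}\Big\}.
\end{equation}
The noise levels must be given, unless the variance of the eigenvalues of $AA^\top$ is bounded below (Theorem~\ref{thm:select}). In particular, the elastic net with $\lambda\alpha\ge\mu$ can be tuned for the true loss from a single observation (Corollary~\ref{cor:enet}).
\item \emph{Optimality.} If $T\ge2$, $h\le d/2$ and $\dim\ker A\ge\tau d$, no rule improves on \eqref{eq:rate} in the worst case. This holds even for quadratic penalties, no noise and arbitrarily many samples (Theorem~\ref{thm:lower}).
\end{enumerate}
In this model, therefore, one operator allows any $o(dh)$ bits of a penalty to be learned, and the order $dh$ is sharp. The training set helps through its diversity: a large $h$ is favourable here, whereas the proxy of \cite{DKN} relies on a small subspace.

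\subsection{Outline}
Section~\ref{sec:setting} states the assumptions and defines the empirical loss. Section~\ref{sec:error} proves the concentration inequality and applies it to that loss. The selection rule is analyzed in Section~\ref{sec:algo}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:end} lists what remains open. Two auxiliary proofs are deferred to the Appendix.

\subsection{Notation}
We write $\N{\cdot}$ for the Euclidean norm, and $\N{\cdot}_2$, $\N{\cdot}_F$ for the spectral and Frobenius norms. Matrices carry the Frobenius inner product, and $\sym L=(L+L^\top)/2$. The orthogonal group is $\OO(n)$, and $\so(n)$ is the space of antisymmetric matrices. For linear maps on $\so(n)$ the Hilbert--Schmidt norm is $\N{\cdot}_{HS}$. We set $u\wedge a=ua^\top-au^\top$. The symbol $\lesssim$ hides an absolute constant. Standard facts on Gaussian matrices, Gaussian maxima and concentration of Lipschitz functions can be found in \cite{V}.

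\section{Problem setting}\label{sec:setting}

We observe $A$ and $y_i=Ax_i+w_i$ for $i=1,\dots,N$, under the following assumptions.
\begin{enumerate}[label=(\textsf{A}\arabic*)]
\item\label{A1} $A=U^\top\Lambda O$, where $U\in\OO(m)$ and $O\in\OO(d)$ are independent and Haar distributed. The matrix $\Lambda\in\R^{m\times d}$ is deterministic, with $\N{\Lambda}_2\le1$ and $\N{\Lambda}_F^2\ge\tau d$ for some $\tau\in(0,1]$.
\item\label{A2} The vectors $x_i\in\R^d$ and $w_i\in\R^m$ are deterministic and not all zero.
\item\label{A3} Every penalty $J\colon\R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and minimized at $0$, and $J-\mu\N{\cdot}^2$ is convex for a fixed $\mu\in(0,1]$.
\end{enumerate}
Note that \ref{A1} implies $m\ge\tau d$. It places no lower bound on the smallest singular value. By conditioning, the results extend to random singular values, as for a normalized Gaussian matrix, and to signals and noise with any joint law independent of $A$. For white Gaussian noise the factor $U$ can be dropped, since it can be absorbed into the noise.

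The \emph{energy} $B^2$ and the \emph{stable rank} $h$ are defined by
\[
b_i^2=\N{x_i}^2+\N{w_i}^2,\qquad B^2=\sum_{i=1}^Nb_i^2,\qquad
h=B^2\,\bigg\lVert\begin{pmatrix}x_1&\cdots&x_N\\ w_1&\cdots&w_N\end{pmatrix}\bigg\rVert_2^{-2}\in[1,N].
\]
Neither has to be known. For many noiseless samples spread evenly over a subspace, $h$ is close to the dimension of that subspace.

\subsection{Regularized solutions}
Fix one signal and one penalty, and drop the index $i$. With $z$ given by \eqref{eq:var}, set
\[
e=z-x,\qquad r=y-Az=w-Ae,\qquad v=A^\top r .
\]
The map $g(u)=\argmin_{z'}\{J(z')-2\ip{u}{z'}\}$ is the gradient of a convex function. By \ref{A3},
\begin{equation}\label{eq:mono}
g(0)=0,\qquad \ip{u-u'}{g(u)-g(u')}\ge\mu\N{g(u)-g(u')}^2 .
\end{equation}
The optimality condition for \eqref{eq:var} reads $z=g(v)$.

\begin{lemma}\label{lem:stab}
If $\N{A}_2\le1$, then $\N{v}\le\N{r}\le\N{y}\le\sqrt2\,b$ and $\sqrt\mu\,\N{e}\le2b$. Let $e',r',v'$ correspond to the same $x,w$ and to $A'=A+\Delta$, where $\N{A'}_2\le1$. Then
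\begin{equation}\label{eq:stab}
\max\big\{\sqrt\mu\,\N{e'-e},\ \N{r'-r},\ \N{v'-v}\big\}\le\frac{2}{\sqrt\mu}\Big(\N{\Delta^\top r}^2+\mu\N{\Delta e}^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:mono}, $2b^2\ge\N{y}^2\ge\N{r}^2+2\ip{v}{z}\ge\N{r}^2+2\mu\N{z}^2$, which gives the first bounds. Next,
\[
v'-v=\Delta^\top r+A'^\top(r'-r),\qquad A'(e'-e)=-(r'-r)-\Delta e .
\]
Inserting these in $\mu\N{e'-e}^2\le\ip{v'-v}{e'-e}$ yields
\[
\mu\N{e'-e}^2+\N{r'-r}^2\le\ip{\Delta^\top r}{e'-e}-\ip{\Delta e}{r'-r}.
\]
By Cauchy--Schwarz the left side is at most $\mu^{-1}\N{\Delta^\top r}^2+\N{\Delta e}^2$. Finally, $\N{v'-v}\le\N{\Delta^\top r}+\N{r'-r}$.
\end{proof}

We call $J$ \emph{piecewise quadratic} if $g$ is affine on each of finitely many full-dimensional polyhedra that cover $\R^d$. This includes all penalties $\N{Dz}_1+\ip{z}{Cz}$ with $C\succeq\mu\Id$ \cite[Chapters 11--12]{RW}. For such $J$, let $G$ be the linear part of $g$ on a polyhedron containing $v$, chosen measurably. For other $J$, let $G$ be the Jacobian of $g$ at $v$, when it exists. In both cases $G$ is symmetric and $0\preceq G\preceq\mu^{-1}\Id$. Define
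\begin{equation}\label{eq:V}
V=(\Id+AGA^\top)^{-1},\qquad \df=m-\tr V,\qquad \beta=\tr(A^\top VA),\qquad \gamma=\frac{d-\df}{\beta}.
\end{equation}
Where $g$ is differentiable, $V$ is the Jacobian of $y\mapsto r$, so $\df$ is the usual number of degrees of freedom. We have $\frac\mu2\Id\preceq V\preceq\Id$, and $\Id-V=VAGA^\top$ has rank at most $d$. Also $VAGA^\top V=V-V^2\preceq\Id$. Hence
\begin{equation}\label{eq:bounds}
\beta\ge\frac{\mu\tau d}{2},\qquad 0\le\gamma\le\frac{2}{\mu\tau},\qquad \N{VAG}_2\le\frac1{\sqrt\mu}.
\end{equation}

\begin{lemma}\label{lem:diff}
Fix $J$ and $x$. The following holds for Lebesgue almost every $w$, and for every $w$ if $J$ is piecewise quadratic. Almost surely $G$ is defined, $r$ and $v$ are differentiable functions of $(U,O)$, and their derivatives in any direction satisfy
\begin{equation}\label{eq:dot}
\dot r=-V\dot Ae-VAG\dot A^\top r,\qquad \dot v=\dot A^\top r+A^\top\dot r .
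\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:diff}. Our last assumption removes the exceptional set.
\begin{enumerate}[label=(\textsf{A}\arabic*),start=4]
\item\label{A4} For every $i$ and every penalty under consideration, $w_i$ lies outside the null set of Lemma~\ref{lem:diff}.
\end{enumerate}
This is automatic for piecewise quadratic penalties. It holds almost surely if each $w_i$ has a density given $x_i$.

\subsection{Quadratic loss functionals}
\begin{definition}
Let $\sigma^2=\N{w}^2/m$ be the squared noise level. The \emph{true} and the \emph{empirical loss} are
\begin{equation}\label{eq:Rhat}
R=\N{z-x}^2,\qquad \widehat R=\N{z}^2+2\gamma\big(\ip{y}{r}-\sigma^2\tr V\big).
\end{equation}
\end{definition}
We will show that $\widehat R$ is close to $R+\N{x}^2$. The shift does not depend on the penalty and is irrelevant for selection. If $A$ is orthogonal, then $\gamma=1$ and
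$\widehat R=(\N{r}^2+2\sigma^2\df-d\sigma^2)+(\N{y}^2-d\sigma^2)$,
which is SURE plus the usual estimate of $\N{x}^2$. In general $\gamma$ acts as a debiasing factor: the error of $z+\gamma v$ is nearly orthogonal to $x$. The idea of such a correction comes from \cite{BEM,B2,RSF,LS}.

\paragraph{The elastic net.}
Here $g$ is a rescaled soft-thresholding map. If $A_S$ consists of the columns of $A$ in the support of $z$, we may take $V=(\Id+A_SA_S^\top/(\lambda\alpha))^{-1}$. Thus $\widehat R$ is available in closed form once $z$ has been computed.

\section{Error analysis}\label{sec:error}

The error of $\widehat R$ will be written in terms of two divergences, one on $\OO(d)$ and one on $\OO(m)$. Since $V$ is a discontinuous function of $A$, concentration of Lipschitz functions does not apply to them. Variance bounds of the type in \cite{BZ} are too weak for exponentially many penalties. We begin with an inequality that addresses both difficulties.

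\subsection{Divergences on the orthogonal group}
For a Lipschitz map $f$ on $\OO(n)$ and $\Xi\in\so(n)$, write $Df(O)[\Xi]=\frac{d}{d\epsilon}f(Oe^{\epsilon\Xi})|_{\epsilon=0}$. By Rademacher's theorem this is a well-defined linear map for almost every $O$. For $\Omega\colon\OO(n)\to\so(n)$, let $\dv\Omega(O)$ be the trace of $D\Omega(O)$. If $(\Xi_j)$ is an orthonormal basis of $\so(n)$ and $F$ is a matrix with $n$ rows, then
\begin{equation}\label{eq:casimir}
\sum_j\N{\Xi_jF}_F^2=\frac{n-1}{2}\N{F}_F^2 ,
\end{equation}
as one checks on the standard basis.

\begin{proposition}\label{prop:div}
Let $\Omega\colon\OO(n)\to\so(n)$ satisfy $\N{\Omega}_F\le1$. Suppose that for every $O$ there is a matrix $F_O$ with $\N{F_O}_F\le1$ such that
\begin{equation}\label{eq:lip}
\N{\Omega(OQ)-\Omega(O)}_F\le\N{(Q-\Id)F_O}_F\qquad\text{for all }Q\in\OO(n).
\end{equation}
Then, under the Haar measure, $\PP(\dv\Omega>37\sqrt{nq})\le e^{-q}$ for every $q>0$.
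\end{proposition}

The proof moves each point along $\Omega$ and compares volumes. This device is borrowed from the change of variables formula on Gaussian space \cite{Ramer,UZ}. Used directly, it allows only steps of bounded length, which corresponds to $q\lesssim n$. To take longer steps we first freeze the directions in which $F_O$ is large.

\begin{proof}
By \eqref{eq:lip}, $\Omega$ is Lipschitz, and \eqref{eq:casimir} gives $\N{D\Omega}_{HS}^2\le n/2$. If $q\ge n^2$, Cauchy--Schwarz already yields $|\dv\Omega|\le\sqrt{nq}$. Assume $q<n^2$, and set
\[
k=\lfloor q/n\rfloor<n,\qquad \ell=3\sqrt{n/q},\qquad s=1/(2\ell).
\]

\emph{Step 1: freezing $k$ directions.} For a $k$-dimensional subspace $\mathcal S\subset\R^n$, let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. Let $\mathbb H\cong\OO(n-k)$ be the subgroup that fixes $\mathcal S$ pointwise, and let $\mathfrak h=\Pi\,\so(n)\,\Pi$ be its Lie algebra. Define the closed set
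\[
\mathcal A_{\mathcal S}=\big\{O:\ \N{\Omega(OQ)-\Omega(O)}_F\le\ell\N{Q-\Id}_F\text{ for all }Q\in\mathbb H\big\}.
\]
By Lemma~\ref{lem:net} there is a list of at most $e^{4q}$ subspaces such that, for every $O$, one of them satisfies $\N{\Pi F_O}_2\le3/\sqrt{k+1}\le\ell$. Since $Q-\Id=(Q-\Id)\Pi$ for $Q\in\mathbb H$, the corresponding sets $\mathcal A_{\mathcal S}$ cover $\OO(n)$.

Let $\dv_{\mathcal S}\Omega$ be the trace of the compression of $D\Omega$ to $\mathfrak h$. The codimension of $\mathfrak h$ is at most $nk\le q$, so
\begin{equation}\label{eq:compress}
|\dv\Omega-\dv_{\mathcal S}\Omega|\le\sqrt q\,\N{D\Omega}_{HS}\le\sqrt{nq}.
\end{equation}

\emph{Step 2: change of variables.} Fix $\mathcal S$ and $O$. For $Q\in\mathbb H$ put
\[
\omega(Q)=\Pi\,\Omega(OQ)\,\Pi\in\mathfrak h,\qquad \Psi(Q)=Qe^{s\omega(Q)}\in\mathbb H,
\]
and let $\mathcal A'=\{Q\in\mathbb H:OQ\in\mathcal A_{\mathcal S}\}$. The exponential is $1$-Lipschitz on antisymmetric matrices. Hence $\Psi$ is Lipschitz, and for $Q,Q'\in\mathcal A'$
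\[
\N{\Psi(Q)-\Psi(Q')}_F\ge(1-s\ell)\N{Q-Q'}_F=\tfrac12\N{Q-Q'}_F .
\]
So $\Psi$ is injective on $\mathcal A'$. By the area formula, its Jacobian determinant $j_\Psi$ satisfies $\int_{\mathcal A'}j_\Psi\,dQ\le1$, where $dQ$ is the Haar probability measure of $\mathbb H$.

At a point of differentiability, and for $\Xi\in\mathfrak h$,
\[
\Psi(Qe^{\epsilon\Xi})=Q\Big(\Id+\epsilon\big(\Xi+s\mathcal M\,D\omega[\Xi]\big)\Big)e^{s\omega}+o(\epsilon),\qquad
\mathcal M=\int_0^1e^{us\ad_\omega}\,du,
\]
where $\ad_\omega\Xi=\omega\Xi-\Xi\omega$. Left and right translations are isometries, so $j_\Psi=|\det(\Id+s\mathcal M D\omega)|$. The maps $e^{u\ad_\omega}$ are orthogonal on $\mathfrak h$, and $\N{\ad_\omega}_{HS}^2\le2n$ by \eqref{eq:casimir}. Therefore $\N{\mathcal M}_2\le1$ and $\N{\mathcal M-\Id}_{HS}\le s\sqrt{n/2}$.

On $\mathcal A'$ we have $\N{s\mathcal MD\omega}_2\le s\ell=1/2$. The power series of the logarithm gives $\log\det(\Id+Y)\ge\tr Y-\N{Y}_{HS}^2$ whenever $\N{Y}_2\le1/2$. As $\N{D\omega}_{HS}^2\le n/2$, we obtain on $\mathcal A'$
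\[
\log j_\Psi\ge s\tr D\omega-s\N{\mathcal M-\Id}_{HS}\N{D\omega}_{HS}-s^2\N{D\omega}_{HS}^2\ge s\tr D\omega-s^2n .
\]

\emph{Step 3: conclusion.} If $O$ is Haar distributed, so is $OQ$, and $\tr D\omega(Q)=\dv_{\mathcal S}\Omega(OQ)$ almost surely. Integrating Step 2 over $O$ gives
\[
\E\big[\mathbf 1_{\mathcal A_{\mathcal S}}\exp(s\dv_{\mathcal S}\Omega)\big]\le e^{s^2n}=e^{q/36}.
\]
By Markov's inequality, the event $\mathcal A_{\mathcal S}\cap\{\dv_{\mathcal S}\Omega>36\sqrt{nq}\}$ has probability at most $e^{-6q+q/36}\le e^{-5q}$. Summing over the list and using \eqref{eq:compress} proves the claim.
\end{proof}

\subsection{Sums over the training set}
The coefficients $\beta$ and $\gamma$ vary from signal to signal, so we need a sum of absolute values of divergences. A union bound over all $2^N$ signs is too costly when $N\gg h$. We avoid it by splitting the training set into about $N/h$ groups, using the solution of the Kadison--Singer problem.

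\begin{lemma}[Marcus, Spielman and Srivastava {\cite[Corollary 1.5]{MSS}}]\label{lem:mss}
Let finitely many vectors satisfy $\N{\sum_ju_ju_j^\top}_2\le\kappa^2$ and $\N{u_j}\le\eta$. For every integer $L\ge1$ the indices can be partitioned into $L$ sets $I$, each with $\N{\sum_{j\in I}u_ju_j^\top}_2^{1/2}\le\kappa/\sqrt L+\eta$.
\end{lemma}
The cited statement has $\sum_ju_ju_j^\top=\Id$. The form above follows by rescaling and adding short vectors.

\begin{proposition}\label{prop:sum}
Let $a_1,\dots,a_N\in\R^n$ satisfy $\N{a_i}\le b_i$ and $\N{\sum_ia_ia_i^\top}_2\le B^2/h$. For $i\le N$ and $t\le T$, let $f_{it}\colon\OO(n)\to\R^n$ satisfy $\N{f_{it}}\le b_i$. Suppose that for all $O,Q$
\[
\N{f_{it}(OQ)-f_{it}(O)}\le\N{(Q-\Id)F_{it}(O)}_F,\qquad\text{where }\N{F_{it}(O)}_F\le b_i .
\]
Then, for every $q\ge1$,
\[
\Big\lVert\sum_{i=1}^N\max_{t\le T}|\dv(f_{it}\wedge a_i)|\Big\rVert_{L^q}\lesssim B^2\sqrt{n\big(\log(2T)+q/h\big)} .
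\]
\end{proposition}
\begin{proof}
Replace each index $i$ by $n_i=\max\{1,\lceil Nb_i^2/B^2\rceil\}$ copies, each of weight $p_i=1/n_i$. There are at most $2N$ copies, and $\N{\sqrt{p_i}a_i}\le B/\sqrt N$. Apply Lemma~\ref{lem:mss} with $L=\lceil N/h\rceil\le2N/h$. Each resulting group $I$ of copies satisfies
\[
\Big\lVert\sum_{i\in I}p_ia_ia_i^\top\Big\rVert_2^{1/2}\le\frac{2B}{\sqrt N}.
\]
Put $B_I^2=\sum_{i\in I}p_ib_i^2$ and $Y_I=\sum_{i\in I}p_i\max_t|\dv(f_{it}\wedge a_i)|$. Groups with $B_I=0$ contribute nothing. The variable $Y_I$ is the largest of the divergences of the $(2T)^{|I|}$ fields
\[
\Omega=\sum_{i\in I}\varepsilon_ip_i\,f_{it_i}\wedge a_i=\mathbf f\mathbf a^\top-\mathbf a\mathbf f^\top,\qquad \varepsilon_i=\pm1,\quad t_i\le T,
\]
where $\mathbf f$ and $\mathbf a$ have columns $\varepsilon_i\sqrt{p_i}f_{it_i}$ and $\sqrt{p_i}a_i$. Let $\mathbf F$ be the concatenation of the matrices $\sqrt{p_i}F_{it_i}$. Then $\N{\mathbf f}_F,\N{\mathbf F}_F\le B_I$, and
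\[
\N{\Omega}_F\le2\N{\mathbf a}_2B_I,\qquad \N{\Omega(OQ)-\Omega(O)}_F\le2\N{\mathbf a}_2\N{(Q-\Id)\mathbf F(O)}_F .
\]
So Proposition~\ref{prop:div} applies to $\sqrt N\,\Omega/(4BB_I)$. A union bound and integration of the tail give
\[
\N{Y_I}_{L^q}\lesssim\frac{BB_I}{\sqrt N}\sqrt{n\big(q+|I|\log(2T)\big)} .
\]
By Minkowski's inequality, Cauchy--Schwarz and $\sum_IB_I^2=B^2$,
\[
\Big\lVert\sum_IY_I\Big\rVert_{L^q}\lesssim\frac{B^2}{\sqrt N}\sqrt{n\big(Lq+2N\log(2T)\big)} .
\]
It remains to use $L\le2N/h$.
\end{proof}

\subsection{Accuracy of the empirical loss}
\begin{theorem}\label{thm:loss}
Assume \ref{A1}--\ref{A4} for penalties $J_1,\dots,J_T$. Let $R_i(t)$ and $\widehat R_i(t)$ be the losses \eqref{eq:Rhat} for the $i$-th signal and the penalty $J_t$. Then, for every $q\ge1$,
\[
\Big\lVert\sum_{i=1}^N\max_{t\le T}\big|\widehat R_i(t)-R_i(t)-\N{x_i}^2\big|\Big\rVert_{L^q}
\lesssim\frac{B^2}{(\mu\tau)^{3/2}}\sqrt{\frac{\log(2T)}{d}+\frac{q}{dh}} .
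\]
\end{theorem}
\begin{proof}
Consider first one signal and one penalty. Since $R+\N{x}^2=\N{z}^2-2\ip{x}{e}$ and $\ip{y}{r}=\ip{x}{v}+\ip{w}{r}$,
\begin{equation}\label{eq:split}
\widehat R-R-\N{x}^2=\frac2\beta\Big[(d-\df)\ip{x}{v}+\beta\ip{x}{e}\Big]+2\gamma\Big[\ip{w}{r}-\sigma^2\tr V\Big].
\end{equation}
We identify the two brackets with divergences. For a fixed vector $a$, cyclicity of the trace shows that $\dv(f\wedge a)$ is the trace of $u\mapsto Df[u\wedge a]$. Moreover, for a square matrix $C$ and a vector $p$,
\begin{equation}\label{eq:trace}
\tr\big(u\mapsto C(u\wedge a)p\big)=\ip{a}{p}\tr C-\ip{Ca}{p}.
\end{equation}

\emph{Rotating the signal space.} Along $Oe^{\epsilon\Xi}$ we have $\dot A=A\Xi$ and $\dot A^\top r=-\Xi v$. By \eqref{eq:dot},
\[
\dot v=-(\Id-A^\top VAG)\,\Xi v-A^\top VA\,\Xi e .
\]
The two matrices in front of $\Xi$ have traces $d-\df$ and $\beta$. By \eqref{eq:trace}, the divergence $\delta$ of $v\wedge x$ with respect to $O$ equals
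\[
\delta=-(d-\df)\ip{x}{v}-\beta\ip{x}{e}+\ip{(\Id-A^\top VAG)x}{v}+\ip{A^\top VAx}{e}.
\]
The last two terms are $\lesssim b^2/\sqrt\mu$ in absolute value, by \eqref{eq:bounds} and Lemma~\ref{lem:stab}.

\emph{Rotating the data space.} Along $Ue^{\epsilon\Xi}$ we have $\dot A=-\Xi A$. Using $VAGA^\top=\Id-V$ and $Ae+r=w$, we get
\[
\dot r=V\Xi Ae-(\Id-V)\Xi r=V\Xi w-\Xi r .
\]
Hence the divergence $\delta'$ of $r\wedge w$ with respect to $U$ equals
\[
\delta'=m\big(\sigma^2\tr V-\ip{w}{r}\big)-\ip{Vw}{w}+\ip{w}{r}.
\]
Substituting both identities in \eqref{eq:split} and using \eqref{eq:bounds}, we find
\begin{equation}\label{eq:point}
\big|\widehat R-R-\N{x}^2\big|\lesssim\frac1{\mu\tau}\bigg(\frac{|\delta|+b^2/\sqrt\mu}{d}+\frac{|\delta'|+b^2}{m}\bigg).
\end{equation}

\emph{Summing over the signals.} Replacing $O$ by $OQ$ changes $A$ by $\Delta=A(Q-\Id)$. Then $\N{\Delta^\top r}=\N{(Q-\Id)v}$ and $\N{\Delta e}\le\N{(Q-\Id)e}$. By Lemma~\ref{lem:stab}, Proposition~\ref{prop:sum} applies conditionally on $U$, with
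\[
n=d,\qquad a=x,\qquad f=\sqrt\mu\,v/6,\qquad F=[\,v,\ \sqrt\mu\,e\,]/3 .
\]
Replacing $U$ by $UQ$ gives $\Delta=(Q^\top-\Id)A$. Then $\N{\Delta^\top r}\le\N{(Q-\Id)r}$ and $\N{\Delta e}=\N{(Q-\Id)Ae}$. So the proposition also applies conditionally on $O$, with
\[
n=m,\qquad a=w,\qquad f=\sqrt\mu\,r/6,\qquad F=[\,r,\ \sqrt\mu\,Ae\,]/3 .
\]
Writing $\zeta=\log(2T)+q/h$, we conclude that
\[
\Big\lVert\sum_i\max_t|\delta_{it}|\Big\rVert_{L^q}\lesssim B^2\sqrt{d\zeta/\mu},\qquad
\Big\lVert\sum_i\max_t|\delta'_{it}|\Big\rVert_{L^q}\lesssim B^2\sqrt{m\zeta/\mu}.
\]
The theorem follows from \eqref{eq:point} and $m\ge\tau d$.
\end{proof}

\section{Selection algorithm}\label{sec:algo}

Let $J_{\theta,t}$, with $\theta\le M$ and $t\le T$, be a family of penalties that does not depend on $A$. The parameter $\theta$ is common to all signals and may encode weights or filters. The parameter $t$ is chosen for each signal, like the regularization parameter in \cite{DKN}. The \emph{excess error} of a choice $(\hat\theta,\hat t_1,\dots,\hat t_N)$ is
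\[
\Exc=\sum_{i=1}^NR_i(\hat\theta,\hat t_i)-\min_{\theta}\sum_{i=1}^N\min_tR_i(\theta,t).
\]
The subtracted term is the best error achievable with access to all clean signals. Put
\[
s_1=\frac{\tr(AA^\top)}{m},\qquad s_2=\frac{\tr\big((AA^\top)^2\big)}{m},\qquad \nu=s_2-s_1^2 .
\]
Thus $\nu$ is the variance of the eigenvalues of $AA^\top$.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item If the noise levels are not given, and $\nu>0$, replace $\sigma_i^2$ by
\begin{equation}\label{eq:sigma}
\hat\sigma_i^2=\frac{s_2\N{y_i}^2-s_1\N{A^\top y_i}^2}{m\nu}.
\end{equation}
\item Compute $\widehat R_i(\theta,t)$ from \eqref{eq:V} and \eqref{eq:Rhat}.
\item Return a minimizer $(\hat\theta,\hat t_1,\dots,\hat t_N)$ of $\sum_i\widehat R_i(\theta,t_i)$.
\end{enumerate}

\begin{theorem}\label{thm:select}
Assume \ref{A1}--\ref{A4}. If Algorithm 1 is given the values $\sigma_i^2=\N{w_i}^2/m$, then for every $u>0$, with probability at least $1-e^{-u}$,
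\begin{equation}\label{eq:main}
\Exc\lesssim\frac{B^2}{(\mu\tau)^{3/2}}\bigg(\sqrt{\frac{\log(2T)}{d}}+\sqrt{\frac{\log M+u}{dh}}\bigg),
\end{equation}
and $\E\,\Exc$ obeys the same bound with $u=0$. If $\nu>0$ and \eqref{eq:sigma} is used instead, the bound on $\E\,\Exc$ holds with $1/(\nu\sqrt d)$ added inside the parentheses. In all cases $\Exc\le4B^2/\mu$.
\end{theorem}
\begin{proof}
Let $Y_\theta=\sum_i\max_t|\widehat R_i(\theta,t)-R_i(\theta,t)-\N{x_i}^2|$, computed with the exact noise levels. Comparing the selected parameters with the best ones gives $\Exc\le2\max_\theta Y_\theta$. For $q=1+\log M+u$,
\[
\N{\max_\theta Y_\theta}_{L^q}\le M^{1/q}\max_\theta\N{Y_\theta}_{L^q}\le3\max_\theta\N{Y_\theta}_{L^q}.
\]
Theorem~\ref{thm:loss} and Markov's inequality give \eqref{eq:main}. The choice $u=0$ gives the bound in expectation.

By \eqref{eq:bounds}, using $\hat\sigma_i^2$ changes $\widehat R_i(\theta,t)$ by at most $4(\mu\tau)^{-1}|m\hat\sigma_i^2-\N{w_i}^2|$, uniformly in $(\theta,t)$. Dropping the index,
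\[
\nu m\hat\sigma^2=\ip{\tilde y}{(s_2\Id-s_1\Lambda\Lambda^\top)\tilde y},\qquad \tilde y=\Lambda Ox+Uw .
\]
The vectors $Ox$ and $Uw$ are independent and uniform on spheres. The mean of the quadratic form is therefore
\[
\frac md(s_2s_1-s_1s_2)\N{x}^2+(s_2-s_1^2)\N{w}^2=\nu\N{w}^2 .
\]
Its matrix has norm at most $1$, so the form is a Lipschitz function of the two directions, with constant $\lesssim b^2$. Concentration on the sphere gives $\E|m\hat\sigma^2-\N{w}^2|\lesssim b^2/(\nu\sqrt{\tau d})$, and we sum over $i$. The last claim follows from Lemma~\ref{lem:stab}.
\end{proof}

\begin{remark}
Some information on the noise is necessary when $\nu=0$. If $AA^\top=\Id$, a standard Gaussian signal without noise and standard Gaussian noise without signal give the same law of $(A,y)$. The best ridge parameter is the smallest available in the first case and the largest in the second.
\end{remark}

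\begin{remark}
If $\theta$ consists of $p$ numbers of $k$ bits each, then $\log M\le pk$. For fixed $\mu,\tau,T$ and $d\to\infty$, the excess error is $o(B^2)$ as soon as $pk=o(dh)$. An elastic net with one weight per coordinate can thus be learned when $h\gg k$. If $h$ is proportional to $d$, any $o(d^2)$ bits can be learned. This is a statistical statement, since exhaustive search is infeasible for such $M$. By the same proof, an approximate minimizer in Step 3 satisfies \eqref{eq:main} with its optimization error added.
\end{remark}

We now return to the problem of \cite{DKN}, for which no training set is needed.

\begin{corollary}\label{cor:enet}
Assume \ref{A1} and $\nu>0$. Let $x,w$ be fixed vectors, $\alpha>0$ and $\mu\in(0,1]$, and let $z^\lambda$ be the elastic net solution. Let $\hat\lambda$ be chosen by Algorithm 1, using \eqref{eq:sigma}, among $\lambda_t=\mu d/(\alpha t)$, $t=1,\dots,d$. Then
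\[
\E\Big[\N{z^{\hat\lambda}-x}^2-\inf_{\lambda\ge\mu/\alpha}\N{z^\lambda-x}^2\Big]
\lesssim\frac{\N{x}^2+\N{w}^2}{(\mu\tau)^{3/2}}\cdot\frac{\sqrt{\log(2d)}+1/\nu}{\sqrt d}.
\]
\end{corollary}
\begin{proof}
The vector $A^\top r^\lambda/\lambda$ is a subgradient of $\frac12(\N{\cdot}_1+\alpha\N{\cdot}^2)$ at $z^\lambda$. Since $\ip{r^\lambda-r^{\lambda'}}{A(z^\lambda-z^{\lambda'})}\le0$,
\[
\alpha\N{z^\lambda-z^{\lambda'}}^2\le\Big\langle\frac{A^\top r^\lambda}{\lambda}-\frac{A^\top r^{\lambda'}}{\lambda'},\,z^\lambda-z^{\lambda'}\Big\rangle
\le\Big|\frac1\lambda-\frac1{\lambda'}\Big|\,\N{y}\,\N{z^\lambda-z^{\lambda'}}.
\]
So every $z^\lambda$ with $\lambda\ge\mu/\alpha$ lies within $\N{y}/(\mu d)$ of a grid solution. By Lemma~\ref{lem:stab} their true losses differ by $\lesssim b^2/(\mu^{3/2}d)$. Now apply Theorem~\ref{thm:select} with $N=M=1$ and $T=d$.
\end{proof}

\section{Optimality}\label{sec:lower}

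Throughout this section we assume \ref{A1} and $\dim\ker\Lambda\ge\tau d$, and $c,C$ denote positive constants that depend only on $\tau$. There is no noise, and the penalties are $J_S(z)=\ip{z}{(2\Id+S)z}$, with $S$ symmetric and $\N{S}_2\le1$. They satisfy \ref{A3} with $\mu=1$. With $K=A^\top A$, the total true loss on the columns of a matrix $X$ is
\[
\mathcal R_X(S)=\N{Z_S-X}_F^2,\qquad Z_S=(K+2\Id+S)^{-1}KX .
\]
Recall that $P$ projects onto $(\ker A)^\perp$, and put $X^\pm=PX\pm(\Id-P)X$. These two matrices produce the same data. We show that a random family of penalties has no member that is good for both.

Let $\Gamma_1,\dots,\Gamma_M$ be independent copies of $d^{-1/2}\sym\Gamma$, where $\Gamma$ is a standard Gaussian $d\times d$ matrix. Given $\rho\ge1$ and $0<\epsilon\le1/\rho$, let $\Theta=\{\theta:\N{\Gamma_\theta}_2\le\rho\}$ and
\[
\mathcal D(X)=\min_{\theta\in\Theta}\ \sum_\pm\Big(\mathcal R_{X^\pm}(\epsilon\Gamma_\theta)-\min_{\theta'\in\Theta}\mathcal R_{X^\pm}(\epsilon\Gamma_{\theta'})\Big)\ge0,
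\]
with $\mathcal D(X)=0$ if $\Theta$ is empty.

\begin{lemma}\label{lem:pair}
There are $\rho,\epsilon$, depending only on $\tau$, with the following property. Let $1\le h\le d/2$ and $2\le M\le e^{dh}$ be integers. Let $X\in\R^{d\times h}$ be uniformly distributed among matrices with orthonormal columns, with $X$, $A$ and the $\Gamma_\theta$ independent. Then $\E\,\mathcal D(X)\ge c\eta$, where $\eta=\sqrt{h\log M/d}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the gradient.} Differentiation gives
\begin{equation}\label{eq:grad}
\nabla\mathcal R_X(S)=-2\sym\big[(K+2\Id+S)^{-1}(Z_S-X)Z_S^\top\big].
\end{equation}
At $S=0$ this equals $4\sym[(K+2\Id)^{-2}XX^\top K(K+2\Id)^{-1}]$. Hence $\Phi^\pm=\nabla\mathcal R_{X^\pm}(0)$ satisfy $\N{\Phi^\pm}_2\le1$ and $\N{\Phi^\pm}_F\le\sqrt h$. They have the orthogonal decomposition
\[
\Phi^\pm=\Phi_0\pm\Phi_1,\qquad \Phi_0=P\Phi^+P,\qquad \Phi_1=\sym\big[(\Id-P)XX^\top K(K+2\Id)^{-1}\big].
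\]
The matrix $XX^\top$ is a uniformly random projection of rank $h$. Its off-diagonal entries have second moment $h(d-h)/(d(d-1)(d+2))\ge h/(3d^2)$. We compute in an eigenbasis of $K$ and use $\N{K}_F^2\ge(\tr K)^2/d\ge\tau^2d$ to get
\[
\E\N{\Phi_1}_F^2\ge\frac12\cdot\tau d\cdot\frac{\tau^2d}{9}\cdot\frac{h}{3d^2}.
\]
As $\N{\Phi_1}_F^2\le h$, we have $\N{\Phi_1}_F^2\ge ch$ with probability at least $c$. Since $\mathcal D\ge0$, it suffices to fix such a pair $(A,X)$ and to take expectations over the $\Gamma_\theta$ only.

\emph{Step 2: the linear part.} Let $\xi^\pm_\theta=-\ip{\Phi^\pm}{\Gamma_\theta}$, let $\theta^\pm$ maximize $\xi^\pm_\theta$ over all $\theta\le M$, and put
\[
H=\max_\theta\xi^+_\theta+\max_\theta\xi^-_\theta-\max_\theta(\xi^+_\theta+\xi^-_\theta)\ge0 .
\]
Let $g_M\gtrsim\sqrt{\log M}$ be the expected maximum of $M$ independent standard normal variables. Then
\[
\E H=\frac{2g_M}{\sqrt d}\big(\N{\Phi^+}_F-\N{\Phi_0}_F\big)\ge\frac{g_M\N{\Phi_1}_F^2}{\sqrt{dh}}\ge c\eta,\qquad \E H^2\lesssim\eta^2 .
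\]
The components of the $\Gamma_\theta$ orthogonal to $\Phi^+$ are independent of $\theta^+$. By Jensen's inequality their expected spectral norm is at most $\E\N{\Gamma_1}_2\le2$. The component of $\Gamma_{\theta^+}$ along $\Phi^+$ has spectral norm at most $\max_\theta|\xi^+_\theta|/\N{\Phi^+}_F^2$, whose mean is at most $C\sqrt{\log M/(dh)}\le C$. The same holds for $\theta^-$. So the event $\mathcal G=\{\theta^+,\theta^-\in\Theta\}$ fails with probability at most $C/\rho$. By Cauchy--Schwarz we can fix $\rho$, depending only on $\tau$, so that $\E[H\mathbf 1_{\mathcal G}]\ge c\eta$.

\emph{Step 3: the remainder.} The matrix in brackets in \eqref{eq:grad} has the form $L_1(S)XX^\top L_2(S)$. For $\N{S}_2\le1$, the maps $L_1,L_2$ are bounded and Lipschitz in the spectral norm, with absolute constants. Thus
\[
\N{\nabla\mathcal R_{X^\pm}(S)-\Phi^\pm}_F\lesssim\sqrt h\,\N{S}_2 .
\]
On the convex set $\{\N{S}_2\le\rho\}$, the functions $\psi^\pm(S)=\mathcal R_{X^\pm}(\epsilon S)-\epsilon\ip{\Phi^\pm}{S}$ therefore have Lipschitz constant $\lesssim\rho\epsilon^2\sqrt h$ in the Frobenius norm. Extend them to all symmetric matrices with the same constant. By Gaussian concentration, the oscillations
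$o^\pm=\max_\theta\psi^\pm(\Gamma_\theta)-\min_\theta\psi^\pm(\Gamma_\theta)$
satisfy $\E\,o^\pm\lesssim\rho\epsilon^2\eta$.

On $\mathcal G$, comparing any $\theta\in\Theta$ with $\theta^+$ and $\theta^-$ shows that $\mathcal D(X)\ge\epsilon H-o^+-o^-$. Hence $\E\,\mathcal D(X)\ge(c\epsilon-C\rho\epsilon^2)\eta$, and a small $\epsilon$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \ref{A1} and $\dim\ker\Lambda\ge\tau d$. Let $M,T,h,N$ be positive integers with $h\le d/2$ and $N\ge h$. There is a family of quadratic penalties $J_{\theta,t}$, satisfying \ref{A3} with $\mu=1$, with the following property. For every selection rule based on $(A,y_1,\dots,y_N)$, possibly randomized, there are deterministic signals of stable rank $h$, observed without noise, for which
\[
\E\,\Exc\ge cB^2\min\Big\{1,\ \sqrt{\frac{\log T}{d}}+\sqrt{\frac{\log M}{dh}}\Big\},
\]
where $c>0$ depends only on $\tau$.
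\end{theorem}
\begin{proof}
It suffices to treat the two square roots separately and to use the family built for the larger one. Penalties may be repeated. We may therefore assume $2\le M\le e^{dh}$ when treating $M$, and $2\le T\le e^d$ when treating $T$.

Let $X$ be as in Lemma~\ref{lem:pair}. Fix $L\in\R^{h\times N}$ with orthonormal rows, and let $x_1,\dots,x_N$ be the columns of $XL$. Their stable rank is $h$, their energy is $B^2=h$, and $\mathcal R_{XL}=\mathcal R_X$. Given $A$, the matrix $2P-\Id$ is orthogonal. So $(A,X^-)$ has the same law as $(A,X)$, and it produces the same data.

For the term in $M$, use the penalties $J_{\epsilon\Gamma_\theta}$, $\theta\in\Theta$, with no dependence on $t$. By Lemma~\ref{lem:pair} we can fix the $\Gamma_\theta$ so that $\E_{A,X}\mathcal D(X)\ge c\eta$; in particular $\Theta$ is not empty. Averaging the excess error over $X^+$ and $X^-$ shows that every rule satisfies
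\[
\E\,\Exc\ge\tfrac12\E_{A,X}\mathcal D(X)\ge cB^2\sqrt{\log M/(dh)} .
\]

For the term in $T$, draw $T$ matrices $\Gamma_t$ and let the penalties depend on $t$ only. Each $x_i$ is a fixed multiple of a uniformly distributed unit vector, and $\mathcal D$ is homogeneous of degree two. Lemma~\ref{lem:pair} with $h=1$ gives $\E\sum_i\mathcal D(x_i)\ge cB^2\sqrt{\log T/d}$. Fix the $\Gamma_t$ so that this bound persists. As before, every rule satisfies $\E\,\Exc\ge\frac12\E_{A,X}\sum_i\mathcal D(x_i)$.

Both bounds hold on average over $X$, which is independent of $A$. They therefore hold for some deterministic $X$.
\end{proof}

\section{Conclusion and future work}\label{sec:end}

Under \ref{A1}--\ref{A4}, and given either the noise levels or a spectrum that is not flat, regularization parameters can be selected for the true loss without clean data and without a model of the signals. For $T\ge2$, $h\le d/2$ and a kernel of proportional dimension, Theorems~\ref{thm:select} and~\ref{thm:lower} determine the worst-case excess error up to constants.

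Three limitations remain. First, the proof uses all rotations of the singular vectors, so it does not cover a fixed blur or a Fourier mask with a wavelet penalty. Second, the bounds are additive in the energy $B^2$ and deteriorate as $\mu\to0$, which leaves out the pure Lasso and the unregularized end of the elastic net path. Third, for $T=1$ and $\log M\ll h$ the upper bound retains a term $d^{-1/2}$ that the lower bound does not match, and we do not know whether it is necessary.

\appendix
\section{Appendix - Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem:diff}}\label{app:diff}
By Lemma~\ref{lem:stab}, the vectors $e,r,v$ are Lipschitz functions of $(U,O)$, hence differentiable almost surely. It suffices to show that almost surely $G$ is defined and $\dot e=G\dot v$. Indeed, differentiating $r=w-Ae$ and $v=A^\top r$ then gives
\[
\dot r=-\dot Ae-AG(\dot A^\top r+A^\top\dot r),
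\]
and solving for $\dot r$ yields \eqref{eq:dot}.

Suppose that $J$ is piecewise quadratic. On the set of $(U,O)$ where a given piece with linear part $G_0$ is chosen, the Lipschitz function $e-G_0v$ is constant. Its derivative therefore vanishes almost everywhere on that set.

For general $J$, the map $g$ is Lipschitz, so it is differentiable outside a Borel null set $\mathcal Z\subset\R^d$. Let $\xi\in\R^m$ be standard Gaussian and independent of $A$. The vector $A^\top\xi$ is rotationally invariant, and its norm has a density because $\Lambda\ne0$. Hence $A^\top\xi$ has a density. It follows that $\{r:A^\top r\in\mathcal Z\}$ is a null set for almost every $A$.

The noise is a Lipschitz function of the residual, since $w=r+A(g(A^\top r)-x)$. Lipschitz maps of $\R^m$ send null sets to null sets. So $\{w:v\in\mathcal Z\}$ is null for almost every $A$. By Fubini's theorem, for almost every $w$ we have $v\notin\mathcal Z$ almost surely, and the chain rule gives $\dot e=G\dot v$.\qed

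\subsection{A net of subspaces}
\begin{lemma}\label{lem:net}
Let $0\le k\le n$. There is a list of at most $e^{4nk}$ subspaces of $\R^n$, each of dimension $k$, with the following property. For every matrix $F$ with $n$ rows and $\N{F}_F\le1$, the projection $\Pi$ onto the orthogonal complement of one of them satisfies $\N{\Pi F}_2\le3/\sqrt{k+1}$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, let $\mathcal B$ be the Frobenius unit ball of $\R^{n\times k}$, and let $\mathcal K\subset\mathcal B$ be the spectral norm ball of radius $k^{-1/2}$. A standard Gaussian $n\times k$ matrix has expected spectral norm at most $2\sqrt n$, so it lies in $4\sqrt{nk}\,\mathcal K$ with probability at least $1/2$. Its density is at most $(2\pi)^{-nk/2}$. This gives the first of the two bounds
\[
\operatorname{vol}\mathcal K\ge\frac12\Big(\frac{2\pi}{16nk}\Big)^{nk/2},\qquad
\operatorname{vol}\mathcal B\le\Big(\frac{2\pi e}{nk}\Big)^{nk/2},
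\]
and the second is standard. Take a maximal subset of $\mathcal B$ that is $k^{-1/2}$-separated in the spectral norm. It has at most $3^{nk}\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal K\le2\cdot20^{nk}\le e^{4nk}$ elements. For each element, list one $k$-dimensional subspace that contains its range.

The singular value decomposition gives $F=F_1C+F_2$, where $F_1\in\mathcal B$, $\N{C}_2\le1$ and $\N{F_2}_2\le(k+1)^{-1/2}$. Some element of the separated set lies within $k^{-1/2}$ of $F_1$. For its subspace,
\[
\N{\Pi F}_2\le k^{-1/2}+(k+1)^{-1/2}\le3/\sqrt{k+1}.\qedhere
\]
\end{proof}

\end{document}
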